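\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\lest}{\le_{\rm st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Quaternion Gaussian Sampling Dominates Gaussian Sampling\\ of the Real Counterpart in Randomized Range Finding}
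\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized SVD can be applied to a quaternion matrix directly, with a quaternion Gaussian test matrix, or to its real counterpart, with a real Gaussian test matrix. This paper compares the errors of the two methods, before the optional final rank truncation, for every input matrix and every number of power iterations. The spectral error with $\ell$ quaternion test vectors is stochastically dominated by the spectral error with $4\ell+3$ real test vectors. The mean squared Frobenius error with $\ell$ quaternion test vectors, measured on the counterpart, is at most that with $4\ell$ real test vectors. Neither $4\ell+3$ nor $4\ell$ can be increased. Thus preserving the quaternion structure loses no accuracy in either sense, although it needs at most a quarter of the matrix--vector products. Every upper tail or moment bound for the real spectral error carries over to quaternions. The same results hold for complex matrices, with $2\ell+1$ and $2\ell$ real test vectors. The proofs rest on two comparison inequalities for uniformly random subspaces, which are obtained from a maximum principle.

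\medskip\noindent{\bf Keywords:} randomized quaternion SVD; structure-preserving algorithm; stochastic domination; random subspace; error analysis.
\end{abstract}

\section{Introduction}

A color image or a four-channel signal is naturally stored as a quaternion matrix $A$, and much of its processing comes down to low-rank approximation. The matrix has a real counterpart $\Upsilon_A$ with four times as many rows and columns, so every real algorithm is available for it. Structure-preserving methods \cite{jwl} instead maintain the block pattern of $\Upsilon_A$ throughout the computation. For a deterministic SVD this saves work and storage, and the singular values are the same. For a randomized algorithm it also changes the distribution of the output.

The real randomized SVD is well understood. Halko, Martinsson and Tropp \cite{hmt} gave its standard analysis. The worst-case error was determined by Witten and Cand\`es \cite{wc} in the spectral norm, and by Epperly and Webber \cite{ew} in the Frobenius norm. Wang and Townsend \cite{wt} derived an exact formula for the subspace error.

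Liu, Ling and Jia \cite{llj} introduced the structure-preserving randomized quaternion SVD, and later quaternion algorithms are analyzed along the same lines \cite{cy,anl}. In real terms, their method multiplies $\Upsilon_A$ by the counterpart $\Upsilon_\Omega$ of a quaternion Gaussian matrix with $\ell=k+p$ columns, where $k$ is the target rank. Only $\ell$ of the $4\ell$ columns of $\Upsilon_\Omega$ are drawn independently, and the others are signed permutations of them. Liu, Ling and Jia single out this dependence as an obstacle, and their spectral bound pays for it with larger constants. Their work leads to three questions.
\begin{itemize}
\item Does the dependence cost accuracy? Is there a matrix $A$ whose range would be found better by ignoring the structure and drawing $4\ell$ independent real vectors?
\item Their factor for the mean squared Frobenius error is $1+4k/(4p+2)$. This is the real factor $1+k'/(p'-1)$ at $k'=4k$ and $p'=4p+3$. Is the structure worth three extra columns on each individual matrix?
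\item Must each real error estimate be proved again for quaternions?
\end{itemize}

We answer these questions for the range-finding error $A-QQ^*A$ in exact arithmetic, which is the error analyzed in \cite{llj}. The answers hold for every $A$ and every number of power iterations. In the spectral norm, $\ell$ quaternion columns are at least as good as $4\ell+3$ independent real columns, at every quantile of the error (Theorem~\ref{t:spec}). Real spectral bounds therefore transfer with no further work. In mean squared Frobenius norm, $\ell$ quaternion columns are at least as good as $4\ell$ real columns (Theorem~\ref{t:frob}). Both counts are optimal.

The closest earlier comparisons concern extreme eigenvalues of the classical ensembles. The bidiagonal models of Silverstein \cite{si} and Dumitriu and Edelman \cite{de} allow a complex or quaternion Gaussian matrix to be coupled with a larger real one; see Aubrun and Szarek \cite[Chapter 6]{as}. In this way Baslingker \cite{ba} proved stochastic domination between largest eigenvalues of Laguerre $\beta$-ensembles whose covariance is the identity or has one spike. These couplings depend on the special covariance, whereas the randomized SVD involves an arbitrary spectrum.

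We use a differential equation instead. The probability that a Hermitian form is positive definite on a random subspace is a harmonic function of the form, for an operator that depends on the field. We show that the probability for the smaller field, restricted to counterparts, is subharmonic for the operator of the larger field. A maximum principle then compares the two (Theorem~\ref{t:def}). This also extends the eigenvalue comparison between the three fields to arbitrary, even indefinite, weight matrices (Corollary~\ref{c:wish}).

Section 2 recalls counterparts and the real error bound, and Section 3 describes the two algorithms. Section 4 states and proves the results. Section 5 gives examples in closed form.

In what follows, $\Q$ denotes the quaternions, and $\F_1=\R$, $\F_2=\C$, $\F_4=\Q$. Scalars act on vectors from the right. The range of $Y$ is $\cR(Y)$, and $P_Y$ is the orthogonal projector onto it. We write $W\succ0$ if $W$ is positive definite. The determinant of a Hermitian matrix is the product of its eigenvalues, and $E_{ij}$ is a matrix unit. For real random variables, $\xi\lest\eta$ means that $\Prob\{\xi>t\}\le\Prob\{\eta>t\}$ for all $t$. This relation is preserved under convergence in distribution.

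\section{Preliminaries}

\subsection{Quaternion matrices and their counterparts}

We treat three cases together:
\begin{equation}\label{e:cases}
(\F,\K,r)=(\Q,\R,4),\qquad(\Q,\C,2),\qquad(\C,\R,2).
\end{equation}
Write $A\in\F^{m\times n}$, respectively, as $A_0+A_1{\bf i}+A_2{\bf j}+A_3{\bf k}$, as $Z_0+Z_1{\bf j}$, or as $A_0+A_1{\bf i}$, with real $A_i$ and complex $Z_i$. Its counterpart $\Upsilon_A\in\K^{rm\times rn}$ is, respectively,
\[
\begin{bmatrix}A_0&-A_1&-A_2&-A_3\\A_1&A_0&-A_3&A_2\\A_2&A_3&A_0&-A_1\\A_3&-A_2&A_1&A_0\end{bmatrix},\qquad
\begin{bmatrix}Z_0&Z_1\\-\bar Z_1&\bar Z_0\end{bmatrix},\qquad
\begin{bmatrix}A_0&-A_1\\A_1&A_0\end{bmatrix}.
\]
The map $\Upsilon$ is real linear and preserves products and adjoints. The SVD and the Hermitian spectral theorem hold over $\Q$ \cite{zh}. Hence $\Upsilon_A$ has the singular values of $A$, each repeated $r$ times, and the same holds for the eigenvalues of a Hermitian matrix. In particular,
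\begin{equation}\label{e:norms}
\|\Upsilon_A\|_2=\|A\|_2,\qquad\|\Upsilon_A\|_F^2=r\|A\|_F^2.
\end{equation}

\subsection{Gaussian matrices and the real error bound}

A matrix over $\F_\beta$ is \emph{Gaussian} if all real components of its entries are independent $N(0,1)$ variables. Its law is invariant under unitary multiplication on either side. So its range and the orthogonal complement of its range are uniformly distributed subspaces.

The following bound \cite[Theorem 10.6 and Corollary 10.10]{hmt} is needed only for Corollary~\ref{c:bound}. Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $k,p\ge2$ with $k+p\le\min(m,n)$, and let $Y=(AA^T)^qA\Omega$ with a real Gaussian $n\times(k+p)$ matrix $\Omega$. Then
\begin{equation}\label{e:hmt}
\big(\E\|(I-P_Y)A\|_2\big)^{2q+1}\le\Big(1+\sqrt{\tfrac{k}{p-1}}\Big)\sigma_{k+1}^{2q+1}+\frac{{\rm e}\sqrt{k+p}}{p}\Big(\sum_{j>k}\sigma_j^{4q+2}\Big)^{1/2}.
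\end{equation}

\section{Structured and unstructured randomized SVD}

\begin{algorithm}[Randomized SVD over $\F$ \cite{hmt,llj}]
Let $A\in\F^{m\times n}$, $\ell\ge1$ and $q\ge0$.

(1) Draw a Gaussian matrix $\Omega\in\F^{n\times\ell}$ and form $Y=(AA^*)^qA\Omega$.

(2) Compute an orthonormal basis $Q$ of $\cR(Y)$.

(3) Return the SVD of $QQ^*A$, obtained from that of $Q^*A$.
\end{algorithm}

Denote the error matrix by
\[
\cE_\F(A,\ell,q)=A-QQ^*A=(I-P_Y)A.
\]
By unitary invariance, the laws of its spectral and Frobenius norms depend on $A$ only through the nonzero singular values.

The \emph{structured} method has error $\cE_\F(A,\ell,q)$. It is equivalent to running the algorithm on $\Upsilon_A$ with the non-Gaussian test matrix $\Upsilon_\Omega$. A counterpart is determined by its first block column, so each pass applies $\Upsilon_A$ or its adjoint to only $\ell$ vectors.

The \emph{unstructured} method runs the algorithm over $\K$ on $\Upsilon_A$ with $L$ independent Gaussian columns. Its error is $\cE_\K(\Upsilon_A,L,q)$, and each pass needs $L$ such products.

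\section{Error analysis}

Section~\ref{s:main} states the error comparisons. Section~\ref{s:stat} proves the two inequalities for random subspaces on which they rest, and Section~\ref{s:proofs} completes the proofs.

\subsection{Main results}\label{s:main}

Let $(\F,\K,r)$ be any of the triples in \eqref{e:cases}.

\begin{theorem}[Stochastic domination of the spectral error]\label{t:spec}
For every $A\in\F^{m\times n}$, $\ell\ge1$ and $q\ge0$,
\begin{equation}\label{e:spec}
\|\cE_\F(A,\ell,q)\|_2\ \lest\ \|\cE_\K(\Upsilon_A,r\ell+r-1,q)\|_2.
\end{equation}
If $\rank A=\ell+1$, the two sides have the same law, and the inequality fails with one more column on the right.

More generally, let $M\in\F^{m\times n}$ and $C\in\F^{m\times n'}$ be fixed, and let $\Omega\in\F^{n\times\ell}$ and $G\in\K^{rn\times(r\ell+r-1)}$ be Gaussian. Then
\begin{equation}\label{e:gen}
\|(I-P_{M\Omega})C\|_2\ \lest\ \|(I-P_{\Upsilon_MG})\Upsilon_C\|_2.
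\end{equation}
\end{theorem}

The freedom in $M$ covers any fixed polynomial filter and any fixed preconditioning of the test vectors. If $C$ consists of leading left singular vectors of $A$, then \eqref{e:gen} compares the largest principal angles between the dominant singular subspace and the computed range.

\begin{theorem}[Comparison of the average Frobenius error]\label{t:frob}
For every $A\in\F^{m\times n}$, $\ell\ge1$ and $q\ge0$,
\begin{equation}\label{e:frob}
r\,\E\|\cE_\F(A,\ell,q)\|_F^2\ \le\ \E\|\cE_\K(\Upsilon_A,r\ell,q)\|_F^2.
\end{equation}
If $A=I_n$ with $n>\ell$, equality holds, and the inequality fails with one more column on the right.
\end{theorem}

The factor $r$ is the normalization in \eqref{e:norms}. The next result is one instance of the transfer of real bounds.

\begin{corollary}[Average spectral error over the quaternions]\label{c:bound}
Let $A\in\Q^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $k\ge1$ and $p,q\ge0$ with $k+p<\min(m,n)$,
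\[
\big(\E\|\cE_\Q(A,k+p,q)\|_2\big)^{2q+1}\le\Big(1+2\sqrt{\tfrac{k}{4p+2}}\Big)\sigma_{k+1}^{2q+1}+\frac{2{\rm e}\sqrt{4k+4p+3}}{4p+3}\Big(\sum_{j>k}\sigma_j^{4q+2}\Big)^{1/2}.
\]
\end{corollary}

The corresponding coefficients in \cite{llj} are $1+3\sqrt{k/(4p+2)}$ and $3{\rm e}\sqrt{4k+4p+2}/(2p+2)$. The comparison also applies to the test matrix itself.

\begin{corollary}[Extreme eigenvalues of weighted Wishart matrices]\label{c:wish}
Let $H\in\F^{n\times n}$ be Hermitian and $s\ge1$. Let $X\in\F^{n\times s}$ and $G\in\K^{rn\times(rs-r+1)}$ be Gaussian. Then
\[
\lambda_{\max}(X^*HX)\lest\lambda_{\max}(G^*\Upsilon_HG),\qquad
\lambda_{\min}(G^*\Upsilon_HG)\lest\lambda_{\min}(X^*HX).
\]
In particular, $\|SX\|_2\lest\|\Upsilon_SG\|_2$ for every fixed $S$ with $n$ columns, and the pseudoinverses satisfy $\|X^\dag\|_2\lest\|G^\dag\|_2$ if $s\le n$.
\end{corollary}

\begin{remark}
Structure does not help in general. For the input $\diag(A_1,0)$ with $\rank A_1=2\ell$, a Gaussian test matrix with $2\ell$ columns gives zero error. A block diagonal test matrix with $\ell$ columns in each block does not.
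\end{remark}

\subsection{Statistical analysis of random subspaces}\label{s:stat}

We compare $\F_{2\beta}$ with $\F_\beta$ for $\beta\in\{1,2\}$. Two such steps lead from $\Q$ to $\R$. For $a\in\R^n$, put
\[
a^{(2)}=(a_1,a_1,\ldots,a_n,a_n)\in\R^{2n}.
\]

Give the Hermitian $N\times N$ matrices over $\F_\beta$ the inner product $\re\tr(ZZ')$, and let $\{Z_\nu\}$ be an orthonormal basis. For a $C^2$ function $F$, define
\[
\cD F(H)=\sum_\nu F''(H)[Z_\nu,HZ_\nu H].
\]
This is the trace of the Hessian composed with the map $Z\mapsto HZH$. Up to a first-order term it is the Laplace--Beltrami operator used by James \cite{ja} for zonal polynomials. Its version for indefinite forms belongs to the theory of Oshima and Sekiguchi \cite{os}.

Let $\omega$ range over the $\beta$ standard units of $\F_\beta$. If $N=2n$, partition matrices into $2\times2$ blocks and define
\[
\cC_iF=F''[E_{11},E_{22}]-\frac14\sum_\omega F''[\omega E_{12}+\bar\omega E_{21},\ \omega E_{12}+\bar\omega E_{21}],
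\]
where the matrix units lie in the $i$th diagonal block. This is the determinantal operator of Cayley and G\aa rding \cite{ga} for that block.

Parts (i) and (ii) of the next lemma are standard. Part (iii) shows that the operators $\cC_i$ measure exactly the difference between the two fields.

\begin{lemma}\label{l:op}
(i) If $F(H)=\phi(X^*HX)$ for a fixed $X$, then $\cD F(H)=(\cD\phi)(X^*HX)$.

(ii) Let $F$ be invariant under unitary conjugation, and put $f(a)=F(\diag a)$. Then
\[
\cD F(\diag a)=D_\beta f(a):=\sum_ia_i^2\frac{\partial^2f}{\partial a_i^2}+\beta\sum_{i<j}a_ia_jf_{[ij]},\qquad
f_{[ij]}=\frac{\partial f/\partial a_i-\partial f/\partial a_j}{a_i-a_j},
\]
where $f_{[ij]}$ is extended by continuity to $a_i=a_j$.

(iii) In (ii), let $N=2n$, $\beta\in\{1,2\}$ and $v(a)=f(a^{(2)})$. Then
\begin{equation}\label{e:double}
D_{2\beta}v(a)=\Big(\cD F+2\sum_{i=1}^na_i^2\,\cC_iF\Big)(\diag a^{(2)}).
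\end{equation}
\end{lemma}

\begin{proof}
(i) The map $T:H\mapsto X^*HX$ has adjoint $T^*:Z\mapsto XZX^*$, and the Hessians satisfy $F''=T^*\phi''T$. With $W=X^*HX$ we have $T\big(H(T^*Z)H\big)=WZW$. Cyclicity of the trace gives the claim.

(ii) Let $Z=\omega E_{ij}+\bar\omega E_{ji}$ and $a_i\ne a_j$. In $\diag a+tZ$, the eigenvalues $a_i$ and $a_j$ move by $\pm t^2/(a_i-a_j)+O(t^4)$. Hence
\begin{equation}\label{e:off}
F''[Z,Z]=2f_{[ij]},
\end{equation}
and this extends to $a_i=a_j$ by continuity. For $H=\diag a$ we have $HZH=a_ia_jZ$. The matrices $E_{ii}$ and $Z/\sqrt2$ form an orthonormal basis, and the formula follows.

(iii) At $a^{(2)}$, let $\mu_i$ be the mixed second derivative of $f$ in the two variables of block $i$. Let $\mu_i+\nu_i$ be the pure second derivative in either of them. The divided difference within the block is then $\nu_i$, and \eqref{e:off} gives $\cC_iF=\mu_i-\beta\nu_i/2$.

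Block $i$ contributes $a_i^2(2\mu_i+2\nu_i+\beta\nu_i)$ to $\cD F$ and $a_i^2(4\mu_i+2\nu_i)$ to $D_{2\beta}v$. The difference is $2a_i^2\cC_iF$. Each first derivative of $f$ in block $i$ equals $\frac12\partial v/\partial a_i$. So the four index pairs joining blocks $i$ and $j$ contribute $2\beta a_ia_jv_{[ij]}$ to $\cD F$, which is the corresponding term of $D_{2\beta}v$.
\end{proof}

\begin{lemma}\label{l:det}
Let $X\in\F_\beta^{N\times s}$ and $g\in C^2(\R)$. On the set where $W=X^*HX\succ0$, put $F(H)=g(\log\det W)$. Then
\begin{equation}\label{e:Ddet}
\cD F=s\Big[g''-\Big(1+\frac{\beta(s-1)}2\Big)g'\Big].
\end{equation}
If $N=2n$ and $\beta\in\{1,2\}$, let $R_i$ be the $i$th diagonal block of $R=XW^{-1}X^*\succeq0$. Then
\begin{equation}\label{e:Cdet}
\cC_iF=\Big(g''+\frac\beta2g'\Big)\det R_i.
\end{equation}
The derivatives of $g$ are evaluated at $\log\det W$.
\end{lemma}

\begin{proof}
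For $f(a)=g(\sum_{i\le s}\log a_i)$ we have $a_i^2\,\partial^2f/\partial a_i^2=g''-g'$ and $a_ia_jf_{[ij]}=-g'$. Lemma~\ref{l:op}(i) and (ii) give \eqref{e:Ddet}.

Over $\R$ and $\C$,
\[
F''[Z,Z']=g''\tr(RZ)\tr(RZ')-g'\tr(RZRZ').
\]
Let $R_i$ have diagonal entries $x_1,x_2$ and off-diagonal entry $c$. Then $F''[E_{11},E_{22}]=g''x_1x_2-g'|c|^2$. For $Z_\omega=\omega E_{12}+\bar\omega E_{21}$,
\[
\sum_\omega(\tr RZ_\omega)^2=4|c|^2,\qquad\sum_\omega\tr(RZ_\omega RZ_\omega)=2\beta x_1x_2+2(2-\beta)|c|^2.
\]
Substituting into the definition of $\cC_i$ gives \eqref{e:Cdet}.
\end{proof}

We use the maximum principle in logarithmic coordinates. Fix the signs of $a_1,\ldots,a_n\ne0$, and write $a_i=\pm{\rm e}^{y_i}$ and $\partial_i=\partial/\partial y_i$. If $\sum_i\partial_if=0$, the chain rule gives
\begin{equation}\label{e:L}
D_{2\beta}f=\cL f:=\sum_i\partial_i^2f+\beta\sum_{i<j}c_{ij}(\partial_i-\partial_j)f,\qquad c_{ij}=\frac{a_i+a_j}{a_i-a_j}.
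\end{equation}
Here $c_{ij}=\coth\frac{y_i-y_j}2$ if the two signs agree, and $c_{ij}=\tanh\frac{y_i-y_j}2$ otherwise. If $f$ is $C^2$ and symmetric in $y_i,y_j$, then $c_{ij}(\partial_i-\partial_j)f$ extends continuously to $a_i=a_j$, with value $(\partial_i-\partial_j)^2f$. This gives the following fact.
\begin{itemize}
\item[(M)] Suppose a $C^2$ function $f$ has a local minimum at $y^*$, and is symmetric in $y_i,y_j$ for every pair with $a_i=a_j$ at $y^*$. Then $\cL f(y^*)\ge0$.
\end{itemize}

For $a\in\R^n$ and a Gaussian matrix $X\in\F_\beta^{n\times s}$, define
\[
u_\beta(a;s)=\Prob\{X^*\diag(a)X\succ0\}.
\]
For $s\le n$, this is the probability that a Hermitian form with eigenvalues $a$ is positive definite on a uniformly random $s$-dimensional subspace.

\begin{theorem}[Definiteness on a random subspace]\label{t:def}
For $\beta\in\{1,2\}$, $a\in\R^n$ and $1\le s\le n$,
\[
u_{2\beta}(a;s)\ \ge\ u_\beta(a^{(2)};2s-1),
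\]
with equality if $s=1$.
\end{theorem}

\begin{proof}
If $s=1$, both forms equal $\sum_ia_i\xi_i$ with independent $\xi_i\sim\chi^2_{2\beta}$. This covers $n=1$, and we proceed by induction on $n$. It suffices to treat vectors $a$ with no zero entry, because both probabilities are the limits of those for $a-\varepsilon(1,\ldots,1)$ as $\varepsilon\downarrow0$. Put
\[
u(a)=u_{2\beta}(a;s),\qquad v(a)=u_\beta(a^{(2)};2s-1),\qquad w=u-v.
\]

\emph{Step 1: $D_{2\beta}u=0$ and $D_{2\beta}v\ge0$.} Let
\[
g_\varepsilon(x)=(1-\zeta)_+^3,\qquad\zeta=\varepsilon{\rm e}^{-\beta x/2}.
\]
This function is $C^2$. As $\varepsilon\downarrow0$, we have $g_\varepsilon\to1$ and $g_\varepsilon',g_\varepsilon''\to0$ pointwise, and all three are uniformly bounded. Moreover,
\begin{equation}\label{e:gpos}
g_\varepsilon''+\frac\beta2g_\varepsilon'=\frac{3\beta^2}2\,\zeta^2(1-\zeta)_+\ge0.
\end{equation}

Put $\phi_\varepsilon(W)=g_\varepsilon(\log\det W)$ for $W\succ0$, and $\phi_\varepsilon(W)=0$ otherwise. It vanishes near the boundary of the positive cone, so it is $C^2$ everywhere. On its support $\det W\ge\varepsilon^{2/\beta}$, so $\|W^{-1}\|_2$ and the first two derivatives of $\phi_\varepsilon$ grow at most polynomially in $\|W\|_2$. Thus
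\[
F_\varepsilon(H)=\E\,\phi_\varepsilon(X^*HX)
\]
can be differentiated twice under the expectation, where $X$ is either of the Gaussian matrices defining $u$ and $v$. This function is invariant under unitary conjugation.

By \eqref{e:Ddet} and bounded convergence, $\cD F_\varepsilon\to0$ pointwise in both cases. In the case of $v$, \eqref{e:Cdet} and \eqref{e:gpos} give $\cC_iF_\varepsilon\ge0$. Let $u_\varepsilon(a)$ and $v_\varepsilon(a)$ be the values of the respective $F_\varepsilon$ at $\diag a$ and $\diag a^{(2)}$. Lemma~\ref{l:op} yields
\[
D_{2\beta}u_\varepsilon\to0,\qquad\liminf_{\varepsilon\downarrow0}D_{2\beta}v_\varepsilon\ge0.
\]

Absorb the factors $|a_i|^{1/2}$ into the rows of $X$. On each orthant, $a$ then enters only through a Gaussian density, whose derivatives in $a$ are integrable, locally uniformly in $a$. The functions $\phi_\varepsilon$ converge boundedly to the indicator of the cone. Hence $u$ and $v$ are smooth, and $u_\varepsilon\to u$, $v_\varepsilon\to v$ together with their derivatives. This proves Step 1.

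Fix the signs of $a$. Since $w$ is invariant under positive scaling, \eqref{e:L} gives $\cL w\le0$. We may restrict $y$ to the hyperplane $\sum_iy_i=0$.

\emph{Step 2: $\liminf w\ge0$ as $\|y\|_2\to\infty$ in this hyperplane.} Take a sequence tending to infinity. After passing to a subsequence and relabeling, we have $y_1\ge\cdots\ge y_n$, and each $y_i-y_s$ has a limit in $[-\infty,\infty]$. Let the limit be finite exactly for $k_0<i\le k_1$. Then
\[
k_0<s\le k_1,\qquad k_1-k_0<n.
\]
Divide $a$ by $|a_s|$. Its first $k_0$ entries now diverge, its last $n-k_1$ entries tend to zero, and the others tend to a vector $b$ with no zero entry.

Consider $u$ first. Let $X_1$ consist of the first $k_0$ rows of $X$, and $X_0$ of the next $k_1-k_0$ rows. Almost surely $X_1$ has full row rank. If $a_j<0$ for some $j\le k_0$, choose $x$ so that $X_1x$ is the $j$th coordinate vector. Then $x^*X^*\diag(a)Xx\to-\infty$, and hence $u\to0$.

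Otherwise $a_1,\ldots,a_{k_0}\to+\infty$. Put $W_0=X_0^*\diag(b)X_0$, and let $N$ be an orthonormal basis of $\ker X_1$. Given $X_1$, the matrix $X_0N$ is Gaussian of size $(k_1-k_0)\times(s-k_0)$. There are three possibilities.
\begin{itemize}
\item If $N^*W_0N\succ0$, then $W_0+\lambda X_1^*X_1\succ0$ for some $\lambda$, by compactness of the unit sphere. So $X^*\diag(a)X\succ0$ eventually.
\item If $N^*W_0N$ has a negative eigenvalue, then $X^*\diag(a)X$ eventually has a negative direction in $\ker X_1$.
\item The matrix $N^*W_0N$ is singular with probability zero. Indeed, since $s\le k_1$, singularity is a nontrivial polynomial condition on the real components of $X_0N$.
\end{itemize}
Therefore $u\to u_{2\beta}(b;s-k_0)$.

The same argument applies to $v$, because $2k_0<2s-1\le2k_1$. It gives $v\to0$ in the first case, and $v\to u_\beta(b^{(2)};2(s-k_0)-1)$ in the second. By the induction hypothesis, the limit of $w$ is nonnegative.

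\emph{Step 3: the maximum principle.} Suppose $w(y^0)<0$. By Step 2, there is a ball in the hyperplane, containing $y^0$, on whose boundary $w>w(y^0)/2$. Let $\psi(y)=\sum_i(y_i-\bar y)^2$, where $\bar y$ is the mean of the $y_i$. For small $\eta>0$, the function $w-\eta\psi$ attains its minimum over the ball at an interior point. It is constant along $(1,\ldots,1)$, so this point is a local minimum in $\R^n$. By (M), $\cL(w-\eta\psi)\ge0$ there. But $\cL w\le0$ and
\[
\cL\psi=2(n-1)+2\beta\sum_{i<j}c_{ij}(y_i-y_j)>0,
\]
a contradiction.
\end{proof}

The Frobenius error is governed by the expected projector. Let $\beta\in\{1,2\}$, $1\le\ell\le n$ and $d_i={\rm e}^{y_i}$. For Gaussian matrices $\Omega\in\F_{2\beta}^{n\times\ell}$ and $G\in\F_\beta^{2n\times2\ell}$, put
\begin{equation}\label{e:proj}
P=P_{\diag(d)^{1/2}\Omega},\qquad\Pi=P_{\diag(d^{(2)})^{1/2}G}.
\end{equation}
Let $\Pi_{ij}$ be the $2\times2$ blocks of $\Pi$, and define
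\[
S(y)=\sum_{i=1}^n\E\det\Pi_{ii},\qquad\partial^{(k)}=\partial_1+\cdots+\partial_k.
\]
The projectors depend smoothly on $y$ and on the subspaces $\cR(\Omega)$ and $\cR(G)$, which range over compact manifolds. All differentiations under expectations below are therefore justified.

\begin{lemma}\label{l:S}
If $y_1\ge\cdots\ge y_n$, then $\partial^{(k)}S\ge0$ for every $k$.
\end{lemma}

\begin{proof}
When the range of $\Pi$ is moved by ${\rm e}^{tN}$, the derivative of $\Pi$ at $t=0$ is
\begin{equation}\label{e:var}
\delta_N\Pi=(I-\Pi)N\Pi+\Pi N^*(I-\Pi).
\end{equation}
Taking $N$ to be half the coordinate projector of block $j$ gives $\partial_j\Pi_{ii}=-\Pi_{ij}\Pi_{ji}$ for $i\ne j$. With $\adj$ denoting the adjugate, we get
\[
\partial_j\det\Pi_{ii}=-T_{ij},\qquad T_{ij}:=\tr\big(\adj(\Pi_{ii})\Pi_{ij}\Pi_{ji}\big).
\]
Since $\sum_j\partial_j\Pi=0$, we also have $\partial_i\det\Pi_{ii}=\sum_{j\ne i}T_{ij}$. Hence
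\[
\partial^{(k)}S=\sum_{i\le k<j}\E(T_{ij}-T_{ji}).
\]
We show that each term is nonnegative.

Fix $i<j$, and put $U=\Pi_{ii}$, $V=\Pi_{jj}$, $B=\Pi_{ij}$ and $\tau=(y_i-y_j)/2\ge0$. For $Z\in\F_\beta^{2\times2}$, let $K_Z$ be the skew-Hermitian matrix and $H_Z$ the Hermitian matrix whose $(i,j)$ block is $Z$ and which vanish outside the blocks $(i,j)$ and $(j,i)$.

Replacing $G$ by ${\rm e}^{tK_Z}G$ preserves its law. It moves the range of $\Pi$ by ${\rm e}^{tN}$, where $N=\cosh\tau\,K_Z+\sinh\tau\,H_Z$. By \eqref{e:var},
\[
\delta_NB=-\cosh\tau\,(UZ-ZV)+\sinh\tau\,\Gamma(Z),\qquad\Gamma(Z)=UZ+ZV-2UZV-2BZ^*B.
\]
The real linear map $\Gamma$ is self-adjoint and positive semidefinite, since
\[
\re\tr\big(Z'^*\Gamma(Z)\big)=\re\tr\big[\big((I-\Pi)H_{Z'}\Pi\big)^*(I-\Pi)H_Z\Pi\big].
\]

Let $\varphi(B)=|\det B|^2$. The expectation of $\varphi'(B)[Z]$ does not depend on $t$, so $\E\,\varphi''(B)[Z,\delta_NB]=0$. Summing over the real orthonormal basis $Z=\omega E_{ab}$, $a,b\in\{1,2\}$, gives
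\begin{equation}\label{e:ward}
\E\sum_Z\varphi''(B)[Z,UZ-ZV]=\tanh\tau\ \E\sum_Z\varphi''(B)[Z,\Gamma(Z)].
\end{equation}
With $\mu(Z)=\tr(\adj(B)Z)$, the Hessian is
\begin{equation}\label{e:hess}
\varphi''(B)[Z,Z']=2\re\big(\overline{\mu(Z)}\,\mu(Z')\big)+2\re\big(\overline{\det B}\,\tr(\adj(Z)Z')\big).
\end{equation}

Each basis element satisfies $Z\adj(Z)=\adj(Z)Z=0$. So the second term of \eqref{e:hess} vanishes for $Z'=UZ$ and for $Z'=ZV$. The sum on the left of \eqref{e:ward} is therefore
\[
2\beta\tr\big(\adj(BB^*)U\big)-2\beta\tr\big(\adj(B^*B)V\big)=2\beta(T_{ij}-T_{ji}),
\]
where we used that $\tr(\adj(X)X')$ is symmetric in the $2\times2$ matrices $X,X'$.

On the right of \eqref{e:ward}, the first term of \eqref{e:hess} contributes the trace of a product of two positive semidefinite maps, which is nonnegative. For the second term, write $\adj(Z)=JZ^TJ^T$ with $J=E_{21}-E_{12}$. Then
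\[
\sum_Z\tr\big(\adj(Z)UZV\big)=\Big(\sum_\omega\omega^2\Big)\tr(J^TU)\tr(VJ)=0,
\]
because $U$ is symmetric if $\beta=1$, and $\sum_\omega\omega^2=0$ if $\beta=2$. Also,
\[
\sum_Z\tr\big(\adj(Z)BZ^*B\big)=\beta\tr(B^TJBJ)=-2\beta\det B.
\]
So the second term contributes $8\beta|\det B|^2\ge0$. Hence $\E(T_{ij}-T_{ji})\ge0$.
\end{proof}

\begin{theorem}[Majorization of expected projectors]\label{t:maj}
If $d_1\ge\cdots\ge d_n>0$, the projectors in \eqref{e:proj} satisfy
\[
\sum_{i\le k}\E P_{ii}\ \ge\ \frac12\sum_{i\le k}\E\tr\Pi_{ii},\qquad1\le k\le n,
\]
with equality for $k=n$.
\end{theorem}

\begin{proof}
\emph{Step 1: the equation.} Let $X$ and $X'$ be orthonormal bases of $\cR(\Omega)$ and $\cR(G)$. The function
\[
w(y)=\E\log\det\big(X^*\diag(d)X\big)-\tfrac12\,\E\log\det\big(X'^*\diag(d^{(2)})X'\big)
\]
is smooth and symmetric. Put
\[
z_i=\partial_iw=\E P_{ii}-\tfrac12\E\tr\Pi_{ii},\qquad h_k=z_1+\cdots+z_k.
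\]
Then $h_0=h_n=0$, and we must show that $h_k\ge0$ on the chamber $y_1\ge\cdots\ge y_n$.

Apply Lemmas~\ref{l:op} and~\ref{l:det} with $g(x)=x$. In \eqref{e:Cdet} we have $d_iR_i=\Pi_{ii}$. Therefore
\begin{equation}\label{e:poisson}
\cL w=-\ell\big(1+\beta(\ell-1)\big)+\ell\Big(1+\frac{\beta(2\ell-1)}2\Big)-\frac\beta2S=\frac\beta2(\ell-S).
\end{equation}
Apply $\partial^{(k)}$ on the open set where $\min_{i\le k}y_i>\max_{j>k}y_j$. With $\kappa(x)=1/(2\sinh^2(x/2))$, we obtain
\begin{equation}\label{e:hk}
\cL h_k=\beta\sum_{i\le k<j}\kappa(y_i-y_j)(z_i-z_j)-\frac\beta2\partial^{(k)}S.
\end{equation}
The function $h_k$ is symmetric in $y_1,\ldots,y_k$ and in $y_{k+1},\ldots,y_n$. So \eqref{e:hk} extends by continuity to ties within these two groups.

\emph{Step 2: behavior at infinity.} We use induction on $n$, the case $n=1$ being trivial. Normalize $\sum_iy_i=0$, and let $y\to\infty$ in the chamber. As in Step 2 of the proof of Theorem~\ref{t:def}, pass to a subsequence and divide $d$ by $d_\ell$. There are then indices $k_0<\ell\le k_1$, with $k_1-k_0<n$, such that the first $k_0$ entries of $d$ diverge, the last $n-k_1$ tend to zero, and the others tend to a positive vector $b$.

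Let $\Omega_1$ consist of the first $k_0$ rows of $\Omega$, and $\Omega_0$ of the next $k_1-k_0$ rows. Let $N$ be an orthonormal basis of $\ker\Omega_1$. Almost surely,
\[
\diag(d)^{1/2}\,\Omega\,\big[\,\Omega_1^\dag\diag(d_1,\ldots,d_{k_0})^{-1/2}\quad N\,\big]\ \longrightarrow\
\begin{bmatrix}I_{k_0}&0\\0&\diag(b)^{1/2}\Omega_0N\\0&0\end{bmatrix}.
\]
The bracketed factor is invertible, the limit has full column rank, and $\Omega_0N$ is Gaussian. Hence $P\to\diag(I_{k_0},P',0)$, where $P'$ is the projector \eqref{e:proj} for $b$ and $\ell-k_0$. In the same way $\Pi\to\diag(I_{2k_0},\Pi',0)$, with the same $b$ and $\ell-k_0$. So each $h_k$ tends to zero or to a partial sum for the smaller problem, which is nonnegative by induction.

\emph{Step 3: the maximum principle.} We argue as for cooperative elliptic systems \cite{pw}. Suppose that some $h_k$ is negative somewhere on the chamber. By Step 2, the infimum of $h_k(y)$ over all $k$ and all $y$ in the chamber is attained at a point $y^*$. Let $k$ be the smallest index attaining it there.

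Then $0<k<n$ and $z_k<0\le z_{k+1}$. Since $w$ is symmetric, this forces $y_k^*>y_{k+1}^*$. By the symmetry of $h_k$ within the two groups, $y^*$ is a local minimum of $h_k$ in $\R^n$. Thus $\cL h_k(y^*)\ge0$ by (M).

At $y^*$, put $\alpha_i=\sum_{j>k}\kappa(y_i-y_j)$ for $i\le k$, and $\gamma_j=\sum_{i\le k}\kappa(y_i-y_j)$ for $j>k$. Since $\kappa$ is positive and decreasing,
\[
0=:\alpha_0<\alpha_1\le\cdots\le\alpha_k,\qquad\gamma_{k+1}\ge\cdots\ge\gamma_n>\gamma_{n+1}:=0.
\]
Summation by parts turns the sum in \eqref{e:hk} into
\[
\sum_{i\le k}(\alpha_i-\alpha_{i-1})(h_k-h_{i-1})+\sum_{j>k}(\gamma_j-\gamma_{j+1})(h_k-h_j).
\]
Every term is nonpositive, and the term $\alpha_1h_k$ is negative. With Lemma~\ref{l:S}, \eqref{e:hk} gives $\cL h_k(y^*)<0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{t:spec}--\ref{t:frob} and their corollaries}\label{s:proofs}

Apply Theorem~\ref{t:def} once if $r=2$ and twice if $r=4$, noting that $2(2s-1)-1=4s-3$. For a Hermitian $H\in\F^{m\times m}$, $1\le s\le m$, and Gaussian matrices $X\in\F^{m\times s}$ and $X'\in\K^{rm\times(rs-r+1)}$, we obtain
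\begin{equation}\label{e:key}
\Prob\{X^*HX\succ0\}\ \ge\ \Prob\{X'^*\Upsilon_HX'\succ0\},
\end{equation}
with equality if $s=1$.

\begin{proof}[Proof of Theorem \ref{t:spec}]
We first prove \eqref{e:gen} for an invertible $m\times m$ matrix $M$ and $\ell<m$. Let $t>0$. The inequality $\|(I-P_{M\Omega})C\|_2<t$ says that $\|C^*x\|_2<t\|x\|_2$ for every nonzero $x$ in
\[
\cR(M\Omega)^\perp=(M^*)^{-1}\cR(\Omega)^\perp.
\]
Equivalently, the matrix
\[
H=M^{-1}(t^2I-CC^*)(M^*)^{-1}
\]
is positive definite on $\cR(\Omega)^\perp$. This is a uniformly random subspace of dimension $s=m-\ell$.

In the same way, the right side of \eqref{e:gen} is less than $t$ exactly when $\Upsilon_H$ is positive definite on $\cR(G)^\perp$. This uniformly random subspace has dimension $rm-(r\ell+r-1)=rs-r+1$. So \eqref{e:gen} follows from \eqref{e:key}.

Now let $M$ be arbitrary. If $\rank M\le\ell$, the two projectors are almost surely $P_M$ and $\Upsilon_{P_M}$, and the two sides are equal. Otherwise put $M_0=(MM^*)^{1/2}$. By the SVD, $M\Omega$ and $\Upsilon_MG$ have the laws of $M_0\Omega'$ and $\Upsilon_{M_0}G'$, where $\Omega'$ and $G'$ are Gaussian with $m$ and $rm$ rows. Both products have full column rank almost surely. Hence the projectors for $M_0+\varepsilon I$ converge almost surely to those for $M_0$, and \eqref{e:gen} follows as $\varepsilon\downarrow0$.

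Taking $M=(AA^*)^qA$ and $C=A$ gives \eqref{e:spec}. If $\rank A=\ell+1$, we may assume that $A$ is an invertible diagonal matrix of order $\ell+1$. Then $s=1$, and the two laws agree. With $r\ell+r$ columns the unstructured error is zero, whereas the structured error is at least $\sigma_{\ell+1}(A)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:frob}]
We may assume that $A=\diag(\sigma_1,\ldots,\sigma_n)$ with $\sigma_1\ge\cdots\ge\sigma_n>0$. If $n\le\ell$, both errors vanish. Otherwise let $r=2$ and take $d_i=\sigma_i^{4q+2}$ in \eqref{e:proj}. The two squared errors are $\sum_i\sigma_i^2(1-P_{ii})$ and $\sum_i\sigma_i^2(2-\tr\Pi_{ii})$. In the notation of the proof of Theorem~\ref{t:maj}, the right side of \eqref{e:frob} minus the left side is
\[
2\sum_{i=1}^n\sigma_i^2z_i=2\sum_{k=1}^{n-1}(\sigma_k^2-\sigma_{k+1}^2)h_k\ge0.
\]
Since only singular values matter, the case $r=4$ follows by applying this twice.

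For $A=I_n$ both sides equal $r(n-\ell)$. One more column lowers the right side by $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:bound}]
Combine \eqref{e:spec} with \eqref{e:hmt} for the real counterpart, using target rank $4k$ and oversampling $4p+3$. The singular value of index $4k+1$ is $\sigma_{k+1}$, and the tail sum is four times that of $A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:wish}]
Let $\F=\F_\beta$ and $t\in\R$. Apply \eqref{e:key} to $\diag\big(H,-\frac t{\beta N}I_N\big)$ and let $N\to\infty$. By the law of large numbers, the two random forms converge to $X^*HX-tI$ and $G^*\Upsilon_HG-tI$. Thus
\[
\Prob\{\lambda_{\min}(X^*HX)>t\}\ge\Prob\{\lambda_{\min}(G^*\Upsilon_HG)>t\}
\]
whenever $t$ is an atom of neither law, and hence for all $t$ by right continuity. Replacing $H$ by $-H$ gives the claim for $\lambda_{\max}$. For the last assertions take $H=S^*S$ and $H=I$.
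\end{proof}

\begin{remark}\label{r:limit}
The theorems concern $QQ^*A$, and we make no claim about its truncation to a smaller rank. Not every output favors the structured method. Let $\ell\le\rank A$ and $M=(AA^*)^qA$. For $t>0$, the event $\|Q^*A\|_2<t$ is the event $\Omega^*M^*(t^2I-AA^*)M\Omega\succ0$. By \eqref{e:key}, the lower estimate $\|Q^*A\|_2$ of $\sigma_1$ is stochastically at most its unstructured analogue with $r\ell-r+1$ columns.
\end{remark}

\section{Examples}

Both sides of \eqref{e:spec} can be computed exactly for $A=\diag(\sigma,1,\ldots,1)$ of order $n\ge3$, with $\sigma>1$, $\ell=1$ and $q=0$. For $1<t<\sigma$, put
\[
\xi=\frac{1-t^{-2}}{1-\sigma^{-2}}\in(0,1).
\]
Let $x$ be the largest squared cosine between the orthogonal complement of the test vectors and the singular subspace belonging to $\sigma$. By the proof of Theorem~\ref{t:spec}, the spectral error is less than $t$ exactly when $x<\xi$. The squared cosines follow the classical Beta and Jacobi laws.

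\begin{example}
Let $(\F,\K)=(\C,\R)$. With one complex test vector, $x\sim{\rm Beta}(n-1,1)$. With three real test vectors, the two squared cosines have density proportional to $|x_1-x_2|(x_1x_2)^{n-3}$ on $[0,1]^2$. Hence
\[
\Prob\{\|\cE_\C(A,1,0)\|_2<t\}=\xi^{n-1},\qquad\Prob\{\|\cE_\R(\Upsilon_A,3,0)\|_2<t\}=\xi^{2n-3}.
\]
The domination is strict, and the ratio of the two probabilities grows exponentially with $n$.
\end{example}

\begin{example}
Let $(\F,\K)=(\Q,\C)$ and $n=3$. With one quaternion test vector, $x\sim{\rm Beta}(4,2)$. With three complex test vectors, the density is proportional to $(x_1-x_2)^2x_1x_2(1-x_1)(1-x_2)$. The two probabilities are
\[
\xi^4(5-4\xi)\qquad\text{and}\qquad\xi^6(10-12\xi+3\xi^2).
\]
Their difference is $\xi^4(1-\xi)^2(5+6\xi-3\xi^2)>0$.
\end{example}

\section{Conclusion}

The dependence in the real counterpart of a quaternion Gaussian test matrix does not harm range finding. On every quaternion matrix and for every number of power iterations, $\ell$ quaternion test vectors do at least as well as $4\ell+3$ real ones in the distribution of the spectral error. They do at least as well as $4\ell$ real ones in mean squared Frobenius error. Both counts are optimal, and the same argument compares complex with real sampling. We have not determined whether a similar comparison holds for block Krylov methods, or for Gaussian matrices scaled on both sides.

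\end{document}
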